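# The Worst-Case Threshold for Spurious Minima in Joint Schur Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonconvex objective that is minimized when a tensor is decomposed by joint matrix Schur decomposition. We consider noiseless real symmetric tensors of order three whose dimension and rank both equal $d$, with factors scaled to have unit coordinate sums. If the factor matrix has condition number at most $1+c/d$, we prove that every second-order critical point recovers the factors exactly. Conversely, for every large $d$ we construct a tensor with condition number at most $1+C/d$ whose objective has a spurious local minimum. When $d$ is a large power of two, we obtain exponentially many such minima. Their values are within a factor $1-O(1/d)$ of the global maximum, and the factors they return are asymptotically orthogonal to all the true factors. The worst-case threshold is therefore $1+\Theta(1/d)$.

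## 1. Introduction

Many estimation problems in machine learning and signal processing come down to writing a tensor as a sum of rank-one terms. In the symmetric order-3 case, the task is to recover the factors $z_r$ from

$$T=\sum_{r=1}^{d}\pi_r\,z_r\circ z_r\circ z_r, \tag{1}$$

where the weights $\pi_r$ are nonzero and $\circ$ is the outer product. If the factors form a basis of $\mathbf R^d$, this is a joint eigenvalue problem for commuting matrices built from the slices of $T$ (Leurgans et al., 1993).

Colombo & Vlassis (2016a) solve this eigenvalue problem by searching for an orthogonal matrix that makes all the matrices upper triangular, using the least-squares criterion of Haardt & Nossek (1998). The search space is compact even when the factors are not orthogonal. In their experiments the final objective value hardly depended on the starting point, and they suggested that the landscape of the objective might explain this. Kuleshov et al. (2015) report similar behaviour for joint diagonalization. For exactly orthonormal factors with unit coordinate sums, the absence of spurious local minima follows from results of Boumal (2024) and Jin (2026). We know of no such result, positive or negative, for the nonorthogonal tensors that motivate the method.

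This paper makes three contributions. (1) We prove a global guarantee that needs no initialization: if the normalized factor matrix has condition number at most $1+c/d$, every second-order critical point is an exact solution. (2) We prove that the order $1/d$ cannot be improved, so that no dimension-independent bound greater than one on the condition number excludes spurious minima. (3) We show that the failure can be complete. At condition number $1+C/d$, for $d$ a large power of two, a local minimum can have almost the largest possible value and return factors nearly orthogonal to the true ones.

**Notation.** We write $\|A\|$, $\|A\|_2$ and $\|A\|_{\max}$ for the Frobenius norm, the spectral norm and the largest absolute entry, and $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The condition number is $\kappa(A)$ and the strictly lower triangular part is $\mathrm{low}(A)$. Row $r$ of $A$ is $A_r$ and column $i$ is $a_i$. Entrywise products and powers are marked by $\odot$, and $\mathbf 1$ is the all-ones vector. For a function $\phi$ on $\mathrm O(d)$ and a skew-symmetric $\Omega$, the first two derivatives of $\phi(Qe^{t\Omega})$ at $t=0$ are $\phi'[\Omega]$ and $\phi''[\Omega]$. A point is *second-order critical* if $\phi'=0$ and $\phi''\ge0$ there. We often use the Schur test: $\|A\|_2$ is at most the largest absolute row or column sum.

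## 2. Tensor decomposition as optimization over the orthogonal group

Let $Z=[z_1,\dots,z_d]$ be real and invertible. The method requires nonzero column sums, so after rescaling the weights in (1) we may assume $\mathbf 1^TZ=\mathbf 1^T$. We call such a $Z$ *normalized*. If $T_k$ is the $k$th slice of $T$, the observable matrices are

$$M_k=T_k\Big(\sum_lT_l\Big)^{-1}=Z\,\mathrm{diag}(Z_k)\,Z^{-1}. \tag{2}$$

### 2.1. The joint Schur objective

The method minimizes

$$\mathscr L(U)=\sum_{k=1}^d\|\mathrm{low}(U^TM_kU)\|^2,\qquad U\in\mathrm O(d), \tag{3}$$

and returns the estimates $\hat z_i=([U^TM_kU]_{ii})_{k=1}^d$. The minimum is zero, and at a zero the $\hat z_i$ are the true factors in some order. A local minimum with positive value is *spurious*.

For $d\times d$ matrices, with $K$ and $S$ symmetric, define

$$\Phi_K(A,A',B,B')=\sum_{i>j}(a_i\odot b_j)^TK(a_i'\odot b_j'),$$

$$\mathscr L_{S,K}(Q)=\Phi_K(A,A,B,B),\qquad A=e^SQ,\quad B=e^{-S}Q. \tag{4}$$

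**Lemma 1.** *Let $Z=\alpha Oe^S$, with $\alpha>0$, $O$ orthogonal and $S$ symmetric. Put $K=e^{2S}$ and $Q=O^TU$. Then $\mathscr L(U)=\alpha^2\mathscr L_{S,K}(Q)$ and $\hat z_i=Z(a_i\odot b_i)$. Every symmetric $S$ with $\|S\|_2\le\varepsilon\le1$ arises from a normalized $Z$ with $\|Z-I\|_2=O(\varepsilon)$.*

*Proof.* By (2), $([U^TM_kU]_{ij})_{k=1}^d=Z(a_i\odot b_j)$, which gives both formulas. For the last claim let $v=e^{-S}\mathbf 1$ and $\alpha=\|v\|/\sqrt d$. Take for $O$ the plane rotation sending $v/\|v\|$ to $\mathbf 1/\sqrt d$. ∎

The function $\mathscr L_{S,K}$ is unchanged by sign changes of the columns of $Q$. It is also unchanged if we permute the rows of $Q$ and conjugate $S$ and $K$ accordingly. For a diagonal sign matrix $D$,

$$\mathscr L_{DSD,K}(DQ)=\mathscr L_{S,K}(Q). \tag{5}$$

### 2.2. Landscape theorems

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $Z$ is normalized and $\kappa(Z)\le1+c/d$, then every second-order critical point of (3) is a zero of $\mathscr L$ with positive definite Hessian.*

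Call a local minimum *stable* if it minimizes $\mathscr L$ over a compact neighbourhood on whose boundary $\mathscr L$ is strictly larger.

**Theorem 2.** *There are absolute constants $C$ and $d_0$ such that, for every $d\ge d_0$, some normalized $Z$ with $\|Z-I\|_2\le C/d$ gives (3) a spurious local minimum.*

*If $d$ is also a power of two, $Z$ can be chosen so that (3) has at least $2^d$ stable local minima $U$, distinct modulo column signs, each satisfying*

$$\mathscr L(U)\ge\Big(1-\frac Cd\Big)\max_{\mathrm O(d)}\mathscr L,\qquad \max_{i,r}\frac{|\hat z_i^Tz_r|}{\|\hat z_i\|\,\|z_r\|}\le\frac C{\sqrt d}. \tag{6}$$

**Corollary 1.** *Let $\kappa_d$ be the infimum of $\kappa(Z)$ over the normalized $Z$ for which (3) has a spurious local minimum. Then $\kappa_d=1+\Theta(1/d)$ as $d\to\infty$.*

**Remarks.** An informal comparison explains the scale $1/d$. For orthonormal factors, the flattest saddles of (3) have negative curvature of order $1/d$. When the rows of $Q$ are evenly spread, the part of (4) that is linear in $S$ resembles $4\sum_i(i/d)\,q_i^TSq_i$, up to a constant. This is the sorting function of Brockett (1991). It pulls $U$ towards the ordered singular vectors of $Z$, with curvature of order $\|S\|_2$. Those vectors need not resemble any factor.

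For fixed $Z$, the objective depends smoothly on a small noise term added to $T$. A limit of second-order critical points, as the noise vanishes, is second-order critical. Theorem 1 and the implicit function theorem therefore show that, at sufficiently small noise level $\sigma$, every second-order critical point is within $O(\sigma)$ of an exact solution. The stable minima of Theorem 2 also persist under small noise, and gradient flow started close enough to one of them cannot leave its neighbourhood.

Theorem 2 is a worst-case asymptotic result. Its constants are very large, and it gives no quantitative lower bound on the probability that a random start is trapped.

### 2.3. Comparison with related results

**The guarantees of Colombo & Vlassis (2016a;b).** These start a descent method from the Schur decomposition of a linear combination of the $M_k$. A first-order condition on the noise places that point in a good basin. This is compatible with Theorem 2, which shows that such a guarantee cannot extend to arbitrary starting points, even for almost orthonormal factors.

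**The fourth-power landscape of Boumal (2024) and Jin (2026).** For $S=0$ and $K=I$, minimizing (4) means maximizing $\sum Q_{ri}^4$. These authors proved the conjecture of Zhai et al. (2020) that all local maxima are global. Lemma 4 below is Jin's pivot computation, rewritten without the assumption of stationarity. The new difficulty is that the general perturbation bound for the Hessian is of order $\sqrt d\,\|S\|_2$, which is too weak to reach the threshold.

**Other convergence and landscape results.** Li et al. (2018) prove that Jacobi-type methods for symmetric joint diagonalization converge to stationary points. He & Kressner (2022) obtain recovery guarantees for that problem from random linear combinations. Ge et al. (2015) and Kileel et al. (2021) analyse the landscapes of other tensor objectives. None of these concerns the triangular criterion for nonnormal matrices, where the order of the columns of $U$ matters.

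## 3. Global guarantees below the threshold

### 3.1. Perturbation bounds

**Lemma 2.** *The quantity $|\Phi_K(A,A',B,B')|$ is at most the product of the Frobenius norms of any two of $K,A,A',B,B'$ and the spectral norms of the other three.*

*Proof.* We have $\sum_{i,j}\|a_i\odot b_j\|^2=\sum_r\|A_r\|^2\|B_r\|^2$. Cauchy–Schwarz therefore covers the pairs consisting of one of $A,B$ and one of $A',B'$. Also,

$$|\Phi_K|=\Big|\sum_r\big\langle\mathrm{low}(A_r^TB_r),A'^T\mathrm{diag}(K_r)B'\big\rangle\Big|\le\|A'\|_2\|B'\|_2\sum_r\|A_r\|\|B_r\|\|K_r\|.$$

This covers the pairs from $\{A,B,K\}$. The remaining pairs follow by exchanging primed and unprimed arguments. ∎

Say that a polynomial $E(Q)$ has *size* $\varepsilon$ if it is a sum of $O(1)$ terms $\Phi_K(C_1Q,C_2Q,C_3Q,C_4Q)$ with $\|K\|_2\prod_l\|C_l\|_2=O(\varepsilon)$. If $\|S\|_2$ and $\|K-I\|_2$ are at most $\varepsilon\le1$, telescoping shows that $\mathscr L_{S,K}-\mathscr L_{0,I}$ has size $\varepsilon$. We use $\nabla$ for Euclidean derivatives.

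**Lemma 3.** *If $E$ has size $\varepsilon$ and $\|Q\|_2\le1$, then*

$$|E|=O(\varepsilon d),\qquad\|\nabla E\|=O(\varepsilon\sqrt d),\qquad\|(\nabla E)e_i\|=O(\varepsilon).$$

*The multilinear forms $\nabla^2E$ and $\nabla^3E$ have norm $O(\varepsilon)$ with respect to the Frobenius norm.*

*Proof.* Apply Lemma 2 termwise. Assign the two Frobenius norms to differentiated arguments where possible, and otherwise use $\|Q\|\le\sqrt d$. If the direction has only one nonzero column, only that column of the corresponding primed or unprimed argument contributes. The norm of this column is at most the spectral norm, which gives the third bound. ∎

On the orthogonal group,

$$E'[\Omega]=\langle\nabla E,Q\Omega\rangle,\qquad E''[\Omega]=\nabla^2E[Q\Omega,Q\Omega]+\langle\nabla E,Q\Omega^2\rangle. \tag{7}$$

These are $O(\varepsilon\sqrt d\,\|\Omega\|)$ and $O(\varepsilon\sqrt d\,\|\Omega\|^2)$ respectively.

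For orthogonal $Q$ put $P=Q^{\odot2}$, $\Psi=Q^TQ^{\odot3}$ and $f=\frac14\sum Q_{ri}^4$. Then $\mathscr L_{0,I}=d/2-2f$, and

$$f'[\Omega]=\langle\Psi,\Omega\rangle,\qquad f''[\Omega]=3\langle P,(Q\Omega)^{\odot2}\rangle+\langle\Psi,\Omega^2\rangle. \tag{8}$$

**Lemma 4.** *Fix an entry $\xi=Q_{ri}$. Put $p=\xi^2$, $y=Q^Te_r$ and $\Omega=ye_i^T-e_iy^T$. Then $\|\Omega\|^2=2(1-p)$ and*

$$Q\Omega^2+\xi Q\Omega=(2\xi e_r-q_i)e_i^T-e_ry^T. \tag{9}$$

*If $p\ge1/3$, then $f''[\Omega]+\xi f'[\Omega]\ge3p(1-p)^2$. If $p\le1/3$ and $p$ is a largest entry of its row and of its column in $P$, then $f''[\Omega]+\xi f'[\Omega]\ge p$.*

*Proof.* The two identities follow by multiplication. Let $t=\sum_{j\ne i}P_{rj}^2+\sum_{s\ne r}P_{si}^2$. The inner product of (9) with $Q^{\odot3}$ is $-t$. Since $Q\Omega=e_re_i^T-q_iy^T$, row $r$ and column $i$ contribute $p(1-p)^2+pt$ to $\langle P,(Q\Omega)^{\odot2}\rangle$. Hence

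$$f''+\xi f'\ge3p(1-p)^2+(3p-1)t.$$

This proves the first inequality. In the second case $t\le2p(1-p)$, so the right side is at least $p(1-p)(1+3p)\ge p$. ∎

### 3.2. Proof of Theorem 1

By Lemma 1, after adjusting $c$, it suffices to treat $\mathscr L_{S,K}$ with $\|S\|_2,\|K-I\|_2\le\varepsilon=c/d$. Put $\eta=\varepsilon\sqrt d$ and $E=\mathscr L_{S,K}-\mathscr L_{0,I}$. Implied constants do not depend on $c$, which we take sufficiently small. We will use the formula

$$\langle\nabla\mathscr L_{S,K}(Q),V\rangle=2\Phi_K(e^SV,A,B,B)+2\Phi_K(A,A,e^{-S}V,B). \tag{10}$$

Let $Q$ be second-order critical. Then

$$2f'=E',\qquad2f''\le E'',\qquad\|\Psi-\Psi^T\|=O(\eta). \tag{11}$$

**Step 1: large entries are close to $\pm1$.** Call an entry a *peak* if its square $p$ exceeds $1/3$. Lemma 4, (7) and (11) give $(1-p)^{3/2}=O(\eta)$ at each peak. Each row and column therefore has at most one peak.

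After permuting rows and changing column signs, the peaks are positive diagonal entries. Let $\delta$ be the largest value of $\sqrt{1-p}$ over the peaks, or zero if there are none. Then $\delta=O(c^{1/3})$.

**Step 2: every row has a peak.** Suppose not. Partition $Q$ into blocks, with index 1 for the peak indices and index 2 for the others. This partition does not change the column order in (4). Orthogonality gives $\|Q_{12}\|_2=\|Q_{21}\|_2=:\ell$, with $\ell=0$ if there are no peaks. By the Schur test,

$$\|Q_{11}^{\odot3}-I\|_2\le\tfrac32\delta^2+\delta^3,\qquad\|Q_{12}^{\odot3}\|_2,\|Q_{21}^{\odot3}\|_2\le\delta\ell,\qquad\|Q_{22}^{\odot3}\|_2\le3^{-1/2}. \tag{12}$$

The $(2,1)$ block of $\Psi-\Psi^T$ is

$$Q_{12}^TQ_{11}^{\odot3}+Q_{22}^TQ_{21}^{\odot3}-(Q_{12}^{\odot3})^TQ_{11}-(Q_{22}^{\odot3})^TQ_{21}.$$

Its spectral norm is at least $(1-3^{-1/2}-O(\delta))\ell$. Thus $\ell=O(\eta)$.

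Let $p=P_{ri}$ be a largest entry of the $(2,2)$ block of $P$. Then $p\ge(1-\ell^2)/d\ge1/(2d)\ge\ell^2$. So $p$ bounds every entry of $P$ in a row or column without a peak. Lemmas 3 and 4, with (7), (9) and (11), give

$$2p\le E''[\Omega]+\xi E'[\Omega]=O(\varepsilon)-\langle\nabla E,e_ry^T\rangle. \tag{13}$$

To bound the last term, take $V=e_ry^T$ in (10). We have

$$\Phi_K(e^SV,A,B,B)=\langle K\,\mathrm{diag}(e^Se_r)B,R\rangle,\qquad R_{sj}=B_{sj}\sum_{l>j}A_{sl}y_l.$$

The matrix $K\,\mathrm{diag}(e^Se_r)B$ is within $O(\varepsilon)$ of $e_ry^T$ in Frobenius norm. Each row of $R$ is within $O(\varepsilon)$ of the corresponding row of $R^0$, the value of $R$ at $S=0$. The displayed quantity therefore differs from its value at $(S,K)=(0,I)$ by $O(\varepsilon(1+\|R^0\|))$.

Rows without a peak contribute at most $p\sum_j\|\sum_{l>j}y_lq_l\|^2\le pd$ to $\|R^0\|^2$. In a row $s$ with a peak, every partial sum $\sum_{l>j}Q_{sl}y_l$ has modulus at most $2\ell$. These rows contribute at most $4\ell^2d\le4pd$.

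The second term of (10) is bounded in the same way, with the order of the indices reversed. Since $pd\ge1/2$, inequality (13) becomes

$$p=O\big(\varepsilon(1+\sqrt{pd})\big)=O(cp).$$

This is impossible for small $c$.

**Step 3: $Q$ is close to $I$ in spectral norm.** This does not follow from Step 2 alone, as the reflection $I-\frac2d\mathbf 1\mathbf 1^T$ shows. Put $\theta=\eta+\delta^2$. By (12), $\Psi=Q^T+O(\delta^2)$ in spectral norm, so $\|Q-Q^T\|_2=O(\theta)$. Every eigenvalue of $Q$ is therefore within $O(\theta)$ of $1$ or $-1$.

Suppose one is near $-1$. Then $d(1-\delta^2)\le\mathrm{Tr}\,Q\le d-1$. Hence $\delta^2\ge1/d$ and $\theta\le(c+\delta)\delta$. There is a real unit vector $v$ with

$$\|Qv+v\|=\|Q^Tv+v\|=O(\theta),\qquad v^TQv=-1+O(\theta^2).$$

Choose $i$ with $Q_{ii}^2=1-\delta^2$. Since $\|(I-Q^T)e_i\|\le\sqrt2\,\delta$, we have $v_i=O(\delta)$. Take $\Omega=e_iv^T-ve_i^T$, so that

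$$\Omega^2=v_i(e_iv^T+ve_i^T)-e_ie_i^T-vv^T.$$

The quantities entering (8) satisfy

$$\Psi_{ii}\le1-2\delta^2+2\delta^4,\qquad v^T\Psi v\le-1+\tfrac32\delta^2+O(\delta\theta),$$

$$e_i^T(\Psi+\Psi^T)v=-2v_i+O(\theta),\qquad(Q\Omega)_{ii}=2v_i+O(\theta).$$

Keeping only the $(i,i)$ entry in the first term of $f''$, we obtain

$$f''[\Omega]\ge\tfrac12\delta^2+(12P_{ii}-2)v_i^2-O(\delta\theta)\ge\tfrac14\delta^2. \tag{14}$$

We next bound $E''[\Omega]$. At $Q=I$ and for $k\ne j$, the vector $a_k\odot b_j$ vanishes when $S=0$, and its linear term in $S$ is $S_{kj}(e_j-e_k)$. So (10) and Lemma 2 give

$$\langle\nabla E(I),V\rangle=2\sum_{k>j}S_{kj}(V_{jk}-V_{kj})+O(\varepsilon^2\sqrt d\,\|V\|).$$

The sum vanishes for symmetric $V$. Now $Q\Omega^2$ is within $O(\delta)$ of the symmetric matrix $vv^T-e_ie_i^T$. Also $\|Q-I\|\le\sqrt{2d}\,\delta$, so Lemma 3 gives $\|\nabla E(Q)-\nabla E(I)\|=O(\varepsilon\sqrt d\,\delta)$. By (7),

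$$E''[\Omega]=O\big(\varepsilon(1+\sqrt d\,\delta)\big)=O(c\delta^2).$$

This contradicts (11) and (14). Hence $\|Q-I\|_2=O(\theta)$.

**Step 4: $Q$ is an exact solution.** Let $e^{tS}=Q(t)R(t)$ be the QR factorization with positive diagonal. Differentiating gives

$$Q(t)^TSQ(t)=Q(t)^T\dot Q(t)+\dot R(t)R(t)^{-1}.$$

The first term on the right is skew-symmetric and the second is upper triangular. Comparing strictly lower parts yields $\|\dot Q(t)\|\le\|S\|\le\eta$. Thus $Q(1)$ is within $\eta$ of $I$. It is a zero of $\mathscr L_{S,K}$, because there $A$ is lower triangular and $B$ is upper triangular.

Write $Q=Q(1)e^\Omega$ with $\|\Omega\|_2=O(\theta)$. The whole geodesic $Q(1)e^{t\Omega}$, $0\le t\le1$, lies within $O(\theta)$ of $I$ in spectral norm. Since $\Omega$ has zero diagonal, (8) gives $f''[\Omega]\le-(1-O(\theta))\|\Omega\|^2$ along it. Therefore $\mathscr L_{S,K}''[\Omega]\ge\|\Omega\|^2$ along it. Both endpoints are critical, so $\Omega=0$. The same Hessian bound holds at $Q$ in every direction. ∎

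## 4. Spurious minima above the threshold

We first construct a saddle point $W$ of $\mathscr L_{0,I}$. We then choose $S$ so that $W$ becomes a local minimum of $\mathscr L_{S,I}$. Finally we replace $I$ by the matrix $K=e^{2S}$ that a symmetric tensor requires.

### 4.1. A family of weighing matrices

Fix $n=2^{23}$. Let $W$ be orthogonal of order $d=mw$, with $w$ divisible by $n$. Split its columns into $w$ consecutive *classes* of size $m$, and also into $n$ consecutive *groups* of size $d/n$. Let $I_t$ be the coordinate projector onto group $t$, and put $\Gamma_t=WI_tW^T-I/n$. We call $W$ *admissible* if:

- **(a)** Each row has exactly one nonzero entry in each class, and that entry is $\pm w^{-1/2}$.
- **(b)** If $x$ is orthogonal to a column of $W$ and vanishes outside the support of that column, then $|x^T\Gamma_tx|\le\|x\|^2/(2n)$ for all $t$.
- **(c)** $\|\Gamma_t\|_{\max}\le d^{-1/5}$ for all $t$.

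By (a), each column has $w$ nonzero entries and each $\Gamma_t$ has zero diagonal.

To keep $m$ bounded as $d$ grows, we use a special case of the random paving theorem of Bourgain & Tzafriri (1991); see also Tropp (2008). We include their extrapolation argument, which is short in this case.

**Lemma 5.** *For every $\gamma\in(0,1)$ there is $m_0$ such that the following holds for $d\ge m_0$. Let $\Gamma$ be symmetric of order $d$, with $\|\Gamma\|_2\le1$ and $\|\Gamma\|_{\max}\le d^{-1/5}$. A uniformly random principal submatrix of any given order at most $d/m_0$ has spectral norm at most $\gamma$, with probability at least $1-d^{-8}$.*

*Proof.* Select each index independently with probability $s$, and let $\Gamma(s)$ be the resulting submatrix. Put $p=2\lceil6\ln d\rceil$. Then

$$\phi(s)=\mathbf E\,\mathrm{Tr}\,\Gamma(s)^p=\sum_{k\le p}c_ks^k$$

is a polynomial with $0\le\phi\le d$ on $[0,1]$. The number of selected indices has $p$th moment at most $(ds+p)^p$. So for large $d$ the entrywise bound gives $\phi\le d(2d^{-1/10})^p$ on $[0,d^{-9/10}]$.

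By Bernstein's growth inequality, a polynomial of degree at most $p$ bounded by 1 on $[0,1]$ is bounded by $(3+2\sqrt2)^p\le6^p$ on the unit circle. Its coefficients are therefore at most $6^p$. Applying this on the two intervals gives

$$|c_k|\le d(12d^{-1/20})^p\quad(k\le p/18),\qquad|c_k|s^k\le d(6s^{1/18})^p\quad(k>p/18).$$

Fix $s>0$ with $6s^{1/18}\le\gamma/e$. For large $d$, Markov's inequality gives $\Pr(\|\Gamma(s)\|_2>\gamma)\le(p+1)d^{-11}$.

Take $m_0$ large, and at least $2/s$. With probability at least $1/2$, at least $d/m_0$ indices are selected. Condition on this event and pass to a random subset of the required size. This subset is uniformly distributed, and passing to it cannot increase the norm. ∎

**Lemma 6.** *There is an absolute constant $m\ge16$ such that admissible matrices with class size $m$ exist for every sufficiently large power of two $d$.*

*Proof.* Take $m$ to be a sufficiently large power of two.

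*A first example.* We use the quotient of a finite plane by an involution (Hughes, 1978). Let $q=2m$. Consider the real functions on $\mathbf F_q^2$ that change sign under $(x,y)\mapsto(x,y+1)$. Choosing one point from each pair identifies this space with $\mathbf R^d$, where $d=q^2/2$.

For $a\in\mathbf F_q$ and one $b$ from each pair $\{b,b+1\}$, take the column

$$q^{-1/2}\big(1_{\{y=ax+b\}}-1_{\{y=ax+b+1\}}\big).$$

Lines of different slopes meet once and distinct parallel lines are disjoint, so these columns are orthonormal. With one class for each slope, (a) holds with $w=q$.

Let the groups correspond to the cosets $G_t$ of an additive subgroup of index $n$. Two distinct points determine at most one slope, so $\|\Gamma_t\|_{\max}\le1/q$. This gives (c).

Represent the support of column $(a,b)$ by the points of the line $y=ax+b$. The column is then constant, and the compression of $\Gamma_t$ is a convolution on $\mathbf F_q$. Its eigenvalue at a nontrivial additive character $\chi$ is

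$$\frac1q\sum_{z\ne0}\chi(z)\big(1_{G_t}(a)-1_{G_t}(a+1/z)\big).$$

The function $1_{G_t}$ is an average of signed additive characters. Weil's bound for Kloosterman sums states that $|\sum_{z\ne0}\chi(z)\chi'(1/z)|\le2\sqrt q$ for every additive character $\chi'$ (Lidl & Niederreiter, 1997, Chapter 5). The eigenvalue thus has modulus at most $3/\sqrt q$, which gives (b).

*Increasing the order.* Let $W$ be admissible of order $d\ge2m^2$, and let $h\in[d,d^3]$ be a power of two. Take an orthogonal matrix $H$ of order $h$ with entries $\pm h^{-1/2}$. Let $\Sigma_1,\dots,\Sigma_h$ be independent uniformly random signed permutation matrices. As in the product construction of Diţă (2004), put

$$W'=(H\otimes I)\,\mathrm{diag}(\Sigma_1W,\dots,\Sigma_hW).$$

Keep the classes of each copy of $W$. Merge the $h$ copies of each group, and reorder the classes so that groups are consecutive. Property (a) is preserved, and

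$$\Gamma_t'=(H\otimes I)\,\mathrm{diag}(\Sigma_b\Gamma_t\Sigma_b^T)_{b=1}^h\,(H\otimes I)^T.$$

Each entry of $\Gamma_t'$ is a sum of $h$ independent symmetric variables bounded by $1/h$. By Hoeffding's inequality, (c) fails with probability at most $2nh^4e^{-h^{1/5}/2}$.

Column $j$ of copy $a$ has support $\{1,\dots,h\}\times J$, where $J$ is the support of $\Sigma_aWe_j$. If $x$ is as in (b), then $(H\otimes I)^Tx=(x_1,\dots,x_h)$, with every $x_b$ supported in $J$ and $x_a\perp\Sigma_aWe_j$. Moreover

$$x^T\Gamma_t'x=\sum_b(\Sigma_b^Tx_b)^T\Gamma_t(\Sigma_b^Tx_b).$$

The term $b=a$ is controlled by (b) for $W$. For $b\ne a$, the matrix $\Sigma_b^T$ sends $J$ to a uniformly random set of size $d/m$, so Lemma 5 applies with $\gamma=1/(2n)$. A union bound over $a,b,j,t$ shows that (b) fails with probability at most $nh^2d^{-7}\le n/d$.

Some $W'$ is therefore admissible. This gives every power of two between $d^2$ and $d^4$, and iteration completes the proof. ∎

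### 4.2. Turning a saddle into a minimum

Let $W$ be given by Lemma 6, so that $w=\Theta(d)$. Let $\tau$ be the diagonal matrix with $\tau_i=a/w$ when column $i$ lies in class $a$. Set

$$S=-\varepsilon W\tau W^T,\qquad\varepsilon=3\cdot2^{42}/w=O(1/d). \tag{15}$$

For any matrix $V$, let $V_{\rm on}$ and $V_{\rm off}$ be its parts on and off the support of $W$.

**Proposition 1.** *For large $d$, the matrix $W$ is a critical point of $\mathscr L_{S,I}$, and $\mathscr L_{S,I}''[X]\ge\|X\|^2/w$ there for all skew-symmetric $X$.*

*Proof. Stationarity.* We have $\mathscr L_{S,I}=\sum_r\sum_{i>j}A_{ri}^2B_{rj}^2$. At $W$, the matrices are $A=We^{-\varepsilon\tau}$ and $B=We^{\varepsilon\tau}$.

By (a), the sums $\sum_{j<i}B_{rj}^2$ and $\sum_{j>i}A_{rj}^2$ do not depend on $r$ as long as $W_{ri}\ne0$. The first derivative is therefore a linear combination of the diagonal entries of $A^TAX$ and $B^TBX$. These vanish, since $A^TA$ and $B^TB$ are diagonal.

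*The term linear in $\varepsilon$.* Put $Q=We^X$, $V=WX$ and $Y=\tau X-X\tau$. Expanding $e^{\pm S}$ gives $\mathscr L_{S,I}=\mathscr L_{0,I}+\varepsilon\mathscr J$, up to a polynomial of size $\varepsilon^2$. Here

$$\mathscr J=-\sum_{r,i,j}|\tau_i-\tau_j|P_{ri}P_{rj}-2\sum_{r,i}\zeta_{ri}\nu_{ri}, \tag{16}$$

$$\zeta=Q\odot\big(W(\tau e^X-e^X\tau)\big),\qquad\nu_{ri}=\sum_j\mathrm{sgn}(i-j)P_{rj}.$$

We compute the part $\mathscr J_2$ of (16) that is quadratic in $X$. Let $P^0=W^{\odot2}$. The matrix $P-P^0$ has zero row and column sums, and its linear part is $\Delta=2W\odot V$. Let $F_{ra}$ be the sum of $\Delta_{ri}$ over the first $a$ classes, so that $F_{r0}=F_{rw}=0$.

In the first sum of (16), the terms linear in $P-P^0$ cancel, because $\sum_j|\tau_i-\tau_j|P^0_{rj}$ does not depend on $r$. The quadratic contribution of that sum is

$$-\sum_{r,i,j}|\tau_i-\tau_j|\Delta_{ri}\Delta_{rj}=\frac2w\sum_{r,a}F_{ra}^2.$$

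For the second sum, note that at $X=0$ we have $\nu_{ri}=2\tau_i-1-1/w$ on the support of $W$. Off the support there is an additional term $\pm1/w$. This leads to three contributions.

(i) To second order, $\sum_r\zeta_{ri}=\sum_l(\tau_l-\tau_i)X_{li}^2$. The term $2\tau_i-1-1/w$ therefore contributes $2\|Y\|^2$.

(ii) Off the support, $\zeta$ has no linear part and its quadratic part is $V\odot WY$. The terms $\pm1/w$ contribute $O(\|X\|^2/w)$.

(iii) The linear part of $\zeta$ is $W\odot WY$. Write $u_{ra}$ for its value at the support position in row $r$ and class $a$. At that position the linear part of $\nu$ is $F_{r,a-1}+F_{ra}$. The resulting contribution is

$$-2\sum_{r,a}u_{ra}(F_{r,a-1}+F_{ra})\ge-2w\sum_{r,a}u_{ra}^2-\frac2w\sum_{r,a}F_{ra}^2.$$

Since $w\sum u_{ra}^2=\|(WY)_{\rm on}\|^2$, adding the contributions gives

$$\mathscr J_2\ge2\|(WY)_{\rm off}\|^2-O(\|X\|^2/w).$$

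At $W$ we have $\Psi=I/w$. Equation (8) and Lemma 3 now yield

$$\frac w2\,\mathscr L_{S,I}''[X]\ge\|X\|^2-3\|V_{\rm on}\|^2+2\varepsilon w\|(WY)_{\rm off}\|^2-O(d^{-1/2})\|X\|^2. \tag{17}$$

*Positivity.* We treat (17) one column at a time. Fix $j$ and put $x=Xe_j$ and $y=Ye_j=(\tau-\tau_jI)x$. Let $\Pi=W^TD_jW$, where $D_j$ projects onto the support of column $j$. The $j$th columns of $V_{\rm on}$ and $(WY)_{\rm off}$ have norms $\|\Pi x\|$ and $\beta:=\|(I-\Pi)y\|$.

We have $\Pi e_j=e_j$ and $x,y\perp e_j$. By (b), every $v\perp e_j$ in the range of $\Pi$ satisfies

$$\frac{\|v\|^2}{2n}\le\|I_tv\|^2\le\frac{3\|v\|^2}{2n}\qquad\text{for all }t. \tag{18}$$

If $t$ is the group containing $j$, then $\|I_ty\|\le\|x\|/n$. Applying the lower bound in (18) to $\Pi y$ gives

$$\|y\|\le\sqrt{2n}\,(\|x\|/n+\beta)+\beta\le2^{-11}\|x\|+2^{13}\beta.$$

Split $x=x_{\rm near}+x_{\rm far}$, where $x_{\rm near}$ is the part in the groups at distance at most $n/256$ from $t$. There are at most $3n/256$ such groups. The upper bound in (18) and duality give $\|\Pi x_{\rm near}\|\le\sqrt{4.5/256}\,\|x\|$. On the other groups $|\tau_l-\tau_j|\ge1/256$, so $\|x_{\rm far}\|\le256\|y\|$. Consequently

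$$\|\Pi x\|\le0.26\|x\|+2^{21}\beta,\qquad3\|\Pi x\|^2\le0.41\|x\|^2+6\cdot2^{42}\beta^2.$$

Sum over $j$ and use (15). The right side of (17) is at least $(0.59-o(1))\|X\|^2$. ∎

### 4.3. Proof of Theorem 2

Assume first that $d$ is a large power of two. Let $D$ be a diagonal matrix of independent uniform signs, and take the tensor that Lemma 1 associates with $DSD$. It satisfies $\|Z-I\|_2=O(1/d)$. By (5), its objective is $\mathscr L_{S,K}$ with $K=De^{2S}D$, up to a positive factor and an orthogonal change of variable.

By (a), $e^{2S}$ has constant diagonal. After dividing by that constant we may work with

$$\mathscr G=\mathscr L_{S,I}+\mathscr L_{S,N},\qquad N=DN^0D,$$

where $N^0$ is deterministic, has zero diagonal, and satisfies $\|N^0\|_2=O(1/d)$. On the orthogonal group,

$$\mathscr L_{S,N}=-\tfrac12\langle P,NP\rangle+E_N, \tag{19}$$

where $E_N=\mathscr L_{S,N}-\mathscr L_{0,N}$ has size $d^{-2}$.

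The point $W$ need not be critical for $\mathscr G$. We use the random signs to show that the necessary correction is spread over many entries.

**The correction.** Let $g$ be the skew-symmetric matrix with $\mathscr G'[X]=\langle g,X\rangle$ at $W$. Only (19) contributes to it. With $\Delta=2W\odot WX$,

$$\langle g,X\rangle=-\langle\Delta,NP^0\rangle+\langle\nabla E_N(W),WX\rangle.$$

Since $\|\Delta\|\le2w^{-1/2}\|X\|$ and $\|P^0\|=\sqrt m$, Lemma 3 gives $\|g\|=O(d^{-3/2})$ for every $D$.

For fixed $X$, the same expression is linear in $N$. It equals $\langle N,G+\tilde G\rangle$ for deterministic matrices $G=-\Delta(P^0)^T$ and $\tilde G$. We have $|G_{rs}|\le w^{-1/2}\|\Delta_r\|$. Lemma 2, with Frobenius norms on $N$ and on the direction, gives $\|\tilde G\|=O(\varepsilon\|X\|)$. Therefore

$$\mathbf E\langle g,X\rangle^2\le2\sum_{r,s}(N^0_{rs})^2(G_{rs}+\tilde G_{rs})^2=O(d^{-4})\|X\|^2. \tag{20}$$

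Let $\mathscr H$ be the Hessian operator in Proposition 1. It does not depend on $D$, and its inverse has norm at most $w$. Put $X_0=-\mathscr H^{-1}g$. Then $\|X_0\|=O(d^{-1/2})$, and by (20) each entry of $WX_0$ has second moment $O(d^{-2})$.

These entries are polynomials of degree two in independent signs. Any such polynomial $\xi$ satisfies $\mathbf E|\xi|^3\le8(\mathbf E\xi^2)^{3/2}$ (Bonami, 1970). Hence $\mathbf E\sum|(WX_0)_{ri}|^3=O(d^{-1})\,\mathbf E\|X_0\|^2$. With probability at least $1/2$,

$$\sum_{r,i}|(WX_0)_{ri}|^3=O(d^{-2}). \tag{21}$$

**The remainder.** We claim that, uniformly for $\|X\|=O(d^{-1/2})$,

$$\mathscr G(We^X)=\mathscr G(W)+\langle g,X\rangle+\tfrac12\langle X,\mathscr HX\rangle+O\Big(d^{-1/2}\sum_{r,i}|(WX)_{ri}|^3+d^{-5/2}\Big). \tag{22}$$

Put $\tilde V=We^X-W$, so that $\|\tilde V-WX\|=O(\|X\|^2)$. Write $\mathscr L_{S,I}=d/2-2f+E$, where $E$ has size $1/d$. There are four terms to check.

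(i) For $f$ we have exactly

$$4f(We^X)-4f(W)=\frac4w\mathrm{Tr}(e^X-I)+\frac6w\|\tilde V_{\rm on}\|^2+\sum_{r,i}\big(4W_{ri}\tilde V_{ri}^3+\tilde V_{ri}^4\big).$$

The first two terms differ from their quadratic parts by $O(\|X\|^3/w)$. The last sum is $O(d^{-1/2}\sum|\tilde V_{ri}|^3)$. Both errors are allowed in (22).

(ii) The point $W$ is critical for $f$ and for $\mathscr L_{S,I}$, hence for $E$. Since $X^3$ is skew-symmetric, $\langle\nabla E(W),WX^3\rangle=0$. By Lemma 3, the error in the quadratic expansion of $E$ is $O(d^{-1}\|X\|^3+d^{-1/2}\|X\|^4)=O(d^{-5/2})$.

(iii) For the first term in (19), write

$$P-P^0=\Delta+2W\odot(\tilde V-WX)+\tilde V^{\odot2}.$$

We have $\|NP^0\|=O(d^{-1})$ and $\|NP^0\|_{\max}=O(d^{-3/2})$. The last two summands therefore have inner product $O(d^{-5/2})$ with $NP^0$. Also $\|P-P^0\|=O(d^{-1})$. So the error in the linear expansion of $\langle P,NP\rangle$ is $O(d^{-5/2})$.

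(iv) By (7), the error in the linear expansion of $E_N$ is $O(d^{-3/2}\|X\|^2)=O(d^{-5/2})$.

This proves (22).

**The local minima.** Suppose that (21) holds, and put $\rho=d^{-2/3}$. Throughout the ball $\|X-X_0\|\le\rho$, we have $\sum|(WX)_{ri}|^3=O(d^{-2})$. On its boundary, (22) and Proposition 1 give

$$\mathscr G(We^X)-\mathscr G(We^{X_0})\ge\frac{\rho^2}{2w}-O(d^{-5/2})>0,$$

because $\rho^2/w=\Theta(d^{-7/3})$. The ball thus yields a stable local minimum $Q_*$ with $\|Q_*-W\|=O(d^{-1/2})$. In particular $\|Q_*\|_{\max}=O(d^{-1/2})$.

Permuting the columns of $W$ within their classes preserves both admissibility and $S$. For each of these $(m!)^w$ orderings, (21) holds with probability at least $1/2$. Some $D$ therefore works for at least half of them. The resulting minima are distinct modulo column signs, and there are at least $(m!)^w/2\ge2^d$ of them.

**The bounds (6).** By Lemma 3, $\mathscr L_{S,K}=d/2-2f+O(1)$ on all of $\mathrm O(d)$. Since $f\ge0$ and $f(Q_*)=O(1)$, the first bound follows.

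For the second, put $u=a_i\odot b_i$ at $Q_*$. Its entries are $O(1/d)$ and their sum is $(A^TB)_{ii}=1$, so $\|u\|\ge d^{-1/2}$. By Lemma 1 and $\|K-I\|_2=O(1/d)$,

$$\frac{|\hat z_i^Tz_r|}{\|\hat z_i\|\|z_r\|}=\frac{|(Ku)_r|}{\sqrt{K_{rr}\,u^TKu}}=O\Big(\frac{|u_r|}{\|u\|}+\frac1d\Big)=O(d^{-1/2}).$$

**Other dimensions.** Use the construction for the largest power of two below $d$, and pass to $S\oplus0$, $K\oplus I$ and $Q_*\oplus I$. By (5), the objective at $(Q_*\oplus I)e^\Omega$ is even in the block $\Omega_{12}$. When $\Omega_{12}=0$, it is the sum of the two block objectives, and has a local minimum with positive value at $\Omega=0$.

For directions with zero diagonal blocks, the first term of $f''$ in (8) vanishes. The Schur test gives $\|Q_*^{\odot3}\|_2=O(d^{-1/2})$, so $f''\le-(1-o(1))\|\Omega_{12}\|^2$. By (7), the Hessian of the objective is positive definite in these directions, at $\Omega=0$ and hence nearby. Evenness now shows that a small $\Omega_{12}$ cannot decrease the objective. Thus $Q_*\oplus I$ is a spurious local minimum, and Lemma 1 applied to $DSD\oplus0$ supplies the tensor. ∎

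## 5. Conclusions

For noiseless symmetric tensors with invertible normalized factor matrix, the worst-case threshold for spurious minima of the joint Schur objective is $\kappa(Z)=1+\Theta(1/d)$. When $\kappa(Z)\le1+c/d$, any method that converges to a second-order critical point recovers the factors. At $\kappa(Z)=1+O(1/d)$, local optimality can already give no useful guarantee of recovery. It remains open how large the basins of the spurious minima can be, and where the corresponding threshold lies for random factors.

## References

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

Boumal, N. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* (blog), 2024.

Bourgain, J and Tzafriri, L. On a problem of Kadison and Singer. *Journal für die reine und angewandte Mathematik*, 420:1–43, 1991.

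Brockett, RW. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91, 1991.

Colombo, N and Vlassis, N. Tensor decomposition via joint matrix Schur decomposition. In *International Conference on Machine Learning*, 2016a.

Colombo, N and Vlassis, N. Approximate joint matrix triangularization. arXiv:1607.00514, 2016b.

Diţă, P. Some results on the parametrization of complex Hadamard matrices. *Journal of Physics A*, 37:5355–5374, 2004.

Ge, R, Huang, F, Jin, C, and Yuan, Y. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *Conference on Learning Theory*, 2015.

Haardt, M and Nossek, JA. Simultaneous Schur decomposition of several nonsymmetric matrices to achieve automatic pairing in multidimensional harmonic retrieval problems. *IEEE Transactions on Signal Processing*, 46(1):161–169, 1998.

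He, H and Kressner, D. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248, 2022.

Hughes, DR. Biplanes and semi-biplanes. In *Combinatorial Mathematics*, Lecture Notes in Mathematics 686. Springer, 1978.

Jin, D. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

Kileel, J, Klock, T, and Pereira, JM. Landscape analysis of an improved power method for tensor decomposition. In *Advances in Neural Information Processing Systems*, 2021.

Kuleshov, V, Chaganty, A, and Liang, P. Tensor factorization via matrix factorization. In *International Conference on Artificial Intelligence and Statistics*, 2015.

Leurgans, SE, Ross, RT, and Abel, RB. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1064–1083, 1993.

Li, J, Usevich, K, and Comon, P. Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. *SIAM Journal on Matrix Analysis and Applications*, 39(1):1–22, 2018.

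Lidl, R and Niederreiter, H. *Finite Fields*. Cambridge University Press, 2nd edition, 1997.

Tropp, JA. The random paving property for uniformly bounded matrices. *Studia Mathematica*, 185(1):67–82, 2008.

Zhai, Y, Yang, Z, Liao, Z, Wright, J, and Ma, Y. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research*, 21(165):1–68, 2020.
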